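# How Much Training Does Unique Alignment Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In van Merwijk's model of inner alignment, a *selector* gives an *actor* any utility function that performs optimally in training. With unrestricted utility functions, guaranteeing that the actor shares the selector's strict preferences can take about one training signal per outcome. I determine how far this improves when utility functions are restricted and actions may be risky. Outcomes consist of $m$ binary variables, the two players have the same information, and all probabilities in training are multiples of $1/H$. If both utility functions are additive, the number of well-chosen two-action signals needed in the worst case is

$$\exp\big(\Theta(m/H^2+\log m)\big).$$

Polynomially many signals therefore suffice exactly when $H=\Omega(\sqrt{m/\log m})$. The lower bound already holds for a selector that cares about a single variable. The matching construction works for every additive objective, whatever its pattern of indifferences. The same order holds when each variable takes part in a bounded number of interactions. If all interactions up to a fixed order $d$ are allowed, $m/H^2$ becomes $m/H^{2/d}$, up to a logarithmic factor.

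# Contents

1. Introduction
2. The Main Idea
3. The Model
4. Toy Example Problems
5. Results
6. Conclusion
7. Appendix

# 1 Introduction

A learning algorithm judges an AI agent by its behavior in training, and agents with different goals can behave equally well there. Van Merwijk (2019) models this as a principal-agent problem. The principal, or *selector*, has a utility function $U_S$ supplied by humans. It chooses the utility function of the agent, or *actor*, and is content with any choice that produces optimal actions on the training signals. There is *unique weak alignment* if every such choice respects all strict preferences of $U_S$.

His Theorem 2 characterizes unique weak alignment under two assumptions: every function of the outcome is a possible utility function, and every action has a sure outcome. Each outcome must then be tested against those directly below it. He reads this as a practical impossibility result.

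Both assumptions suggest a way out. An additive utility function of $m$ binary variables has only $m$ parameters, although there are $2^m$ outcomes. Risky actions also let the selector test how strong a preference is. This paper asks how much these two changes can achieve together.

Consider a self-driving car. One variable records whether a pedestrian is unhurt, and the selector cares about nothing else. The other variables record the lane, the gear, the route, and so on. The selector has no objection if the actor develops a slight taste for each of them. But there may be a situation, absent from training, in which all these tastes point the same way and together outweigh the pedestrian.

To exclude such an actor, the selector can show it many situations, or it can show it situations in which the pedestrian is at only a small risk. We find the rate of exchange between the two. Say that training has *resolution* $H$ if all its probabilities are multiples of $1/H$. Assuming that the two players have the same information, we prove the following.

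1. For the car's selector, at least $\frac12\exp((m-1)/2H^2)$ different outcomes must occur in training, even if the actor's utility is known to be additive. This holds however the outcomes are arranged into signals and actions (Theorem 1).
2. For every additive objective, $\mathrm{poly}(m)\exp(\pi^2m/H^2)$ suitably chosen two-action signals align an additive actor (Theorem 2). Up to a constant factor in the exponent, the objective with one relevant variable is thus the hardest.
3. Bounded local interactions between variables do not change this order. Allowing all interactions of order at most $d$ replaces $H^2$ by $H^{2/d}$, and here our bounds differ by a logarithmic factor in the exponent (Theorem 3).

Section 2 discusses earlier work and the idea of the proofs. Section 3 gives the model and section 4 gives three examples. Section 5 states the results, and section 6 concludes. The longer proofs are in the appendix.

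# 2 The Main Idea

## 2.1 Existing work: Comparisons that pin down a utility function

For sure outcomes and an additive objective without ties, the comparisons that must be tested correspond to the facets of a polytope of weights. Chevyrev, Searles & Slinko (2013) show that the largest possible number of facets is at least the Fibonacci number $F_{m+1}$, and is $O(1.71^m)$.

For generic weights, one coin flip removes this exponential cost. The comparison decision trees of Kane, Lovett & Moran (2019) give $O(m^2\log m)$ signals at resolution 2 (see section 5.2). For other weights, their trees also use the answer "equal". The selector cannot enforce that answer: when it is indifferent between two actions, it accepts either choice. Van Merwijk (2019, section 5.3) identifies this as the difference between his problem and revealed preference theory. Our results measure what the difference costs.

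Brown, Schneider, Dragan & Niekum (2021) use a similar one-sided notion of alignment. They show that a tester who is free to construct environments can verify alignment with two of them. They count environments, whereas Theorem 1 counts the outcomes inside them.

The closest quantitative results concern extrapolating a linear function from a few points. Building on Du, Kakade, Wang & Yang (2020), Lattimore, Szepesvári & Weisz (2020) use nearly orthogonal vectors to show that extrapolation in dimension $m$, with errors amplified by at most $H$, can require $\exp(\Omega(m/H^2))$ points. They also show that nearly linearly many points suffice once $H$ is of order $\sqrt m$. Between these regimes, Barvinok's (2014) approximation of convex bodies by polytopes gives $\mathrm{poly}(m)\exp(O(m\log H/H^2))$ points.

Theorem 1 adapts the standard near-orthogonality argument, and Theorem 3(b) adapts Barvinok's method to one-sided tests. The main new ingredient is the construction behind Theorem 2. It removes the factor $\log H$ from the exponent in our setting, which makes the bounds match and locates the threshold for polynomial training.

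## 2.2 Testing between neighboring indifference classes

The useful tests set two lotteries against each other that differ greatly in their variables and only slightly in their value to the selector. For the car, such pairs are easy to write down. For a general objective, the directions of indifference form a lattice about which we know almost nothing.

We avoid describing this lattice. We draw a lottery at random, and then draw a second one from the same distribution, conditioned on being slightly better for the selector. An actor that almost always prefers the second must rank almost all of each indifference class above almost all of the class just below it.

Now suppose the actor ranks some pair of sure outcomes wrongly. Shifting a lottery by a small multiple of their difference moves it up for the selector, but not for the actor. If our distribution is nearly invariant under small shifts, neighboring classes must then overlap in the actor's ranking, and a random test has a definite chance of exposing the actor. A product of squared sines makes this chance $\exp(-O(m/H^2))$, up to a polynomial factor.

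# 3 The Model

## 3.1 The basic model

The outcome set is $O=\{0,1\}^m$, with $m\ge2$. An *interaction structure* $\mathcal F$ is a family of nonempty subsets of $\{1,\dots,m\}$ that contains all singletons and is closed under taking nonempty subsets. Put $D=|\mathcal F|$ and

$$\phi(o)=\Big(\prod_{i\in F}o_i\Big)_{F\in\mathcal F}\in\{0,1\}^D .$$

The admissible utility functions are $U_u(o)=u\cdot\phi(o)$ for $u\in\mathbb R^D$. We omit constant terms, which do not affect choices. The selector's own utility function is admissible, and we write $U_S=U_w$.

For $1\le d\le m$, let $\mathcal F_d$ consist of all nonempty sets of size at most $d$. Thus $\mathcal F_1$ gives the additive utility functions, and $\mathcal F_m$ gives all utility functions.

We call $\mathcal F$ *$\Delta$-local* if each variable belongs to at most $\Delta$ of its members. For example, take a causal diagram with bounded in-degree and out-degree. Sums of terms that each depend on one variable and its parents form a $\Delta$-local class with bounded $\Delta$.

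The game is that of van Merwijk (2019), with the selector's choice restricted:

> **Stage 1.** The selector chooses an admissible $U$ so as to maximize its own expected utility. The set of optimal choices is $\mathcal U^*$.
>
> **Stage 2.** The actor observes a signal and takes an action, randomizing uniformly over the policies that maximize expected $U$.

**Definition 1** (Weak alignment). *A utility function $U$ is weakly aligned if $U_S(o)>U_S(o')$ implies $U(o)>U(o')$. There is unique weak alignment if every $U\in\mathcal U^*$ is weakly aligned.*

## 3.2 Informational assumptions

A *training set* is a finite set of signals, each with positive probability. At each signal, each of finitely many actions yields a lottery over $O$. An outcome *occurs* in the training set if one of these lotteries gives it positive probability.

**Assumption.** *The selector and the actor have the same information, and so agree on the lottery that each action yields at each signal.*

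**Definition 2** (Resolution). *For an integer $H\ge1$, a training set has resolution $H$ if all probabilities in its lotteries are multiples of $1/H$.*

Resolution 1 is the complete information case of van Merwijk's Theorem 2. Appendix B gives two other readings of $H$: the length of a training episode, and the selector's sensitivity to small losses.

**Definition 3** (Training requirement). *$N(\mathcal F,H)$ is the least $N$ such that, for every admissible $U_S$, some training set of resolution $H$ with at most $N$ two-action signals gives unique weak alignment.*

The training set may depend on $U_S$. Constants, including those in $O$, $\Omega$ and $\Theta$, are absolute unless a dependence is stated.

## 3.3 Some preliminary definitions and results

The first lemma is the form that van Merwijk's Lemmas 3 and 4 take here.

**Lemma 1.** *An admissible $U$ belongs to $\mathcal U^*$ if and only if, at every signal, each action that maximizes expected $U$ also maximizes expected $U_S$.*

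*Proof.* By choosing $U_S$, the selector obtains a best action at every signal. Under any other $U$, each $U$-optimal action at each signal is played with positive probability. So $U$ does equally well exactly when all these actions are best for the selector. □

Let $W=\{\phi(o)-\phi(o'):o,o'\in O\}$, and let $W_H$ be the set of sums of $H$ elements of $W$. We have $0\in W=-W$, so $W_H\subseteq W_{H+1}$. The selector's strict preferences form the set $P=\{v\in W:w\cdot v>0\}$.

A *test* is a vector $t\in W_H$ with $w\cdot t>0$. A vector $u$ *passes* it if $u\cdot t>0$. A set of tests is *sufficient* if every $u$ that passes all of them has $u\cdot v>0$ for all $v\in P$.

**Lemma 2.** *For a given $U_S$, the least number of two-action signals of resolution $H$ that give unique weak alignment equals the least size of a sufficient set of tests. In particular, $N(\mathcal F,H)\le4^m$.*

*Proof.* A lottery of resolution $H$ is the uniform distribution on a list of $H$ outcomes. So the possible differences between the expectations of $\phi$ under two such lotteries are exactly the vectors $t/H$ with $t\in W_H$.

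If $w\cdot t=0$, then by Lemma 1 the signal excludes nothing. Otherwise, order the two actions so that $w\cdot t>0$. The signal then requires exactly that $u\cdot t>0$. For the last claim, $P$ itself is sufficient. □

# 4 Toy Example Problems

In this section utility functions are additive, so $W_H=\{-H,\dots,H\}^m$. We write $n=m-1$ and $u=(u_1,u')$.

**Example 1.** Let $U_S(o)=o_1$, where $o_1=1$ means that the pedestrian is unhurt. At resolution 1, exactly $2^n$ two-action signals are needed.

*Solution.* The tests are the vectors $(1,y)$ with $y\in\{-1,0,1\}^n$, and weak alignment means $u_1>\|u'\|_1$. The tests $(1,\sigma)$ with $\sigma\in\{-1,1\}^n$ are therefore sufficient. None can be dropped, since $u=(n-\frac12,-\sigma)$ fails $(1,\sigma)$ and passes every other test. □

Additivity alone therefore leaves the requirement exponential. Small risks can change this.

**Example 2.** Keep $U_S(o)=o_1$, let $n$ be a power of 4, and let $H=\sqrt n$. Then $2n$ signals suffice.

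*Solution.* Let $y_1,\dots,y_n\in\{-1,1\}^n$ be the rows of a Hadamard matrix, and use the tests $(1,\pm Hy_i)$. In such a test one action is safe. The other reverses all irrelevant variables and hurts the pedestrian with probability $1/H$. Since $\sum_i(y_i\cdot u')^2=n\|u'\|_2^2$, an actor that passes has

$$u_1>H\max_i|y_i\cdot u'|\ge\sqrt n\,\|u'\|_2\ge\|u'\|_1 .\qquad\square$$

This solution relies on our freedom to set the irrelevant variables as we please. Other objectives take that freedom away.

**Example 3.** Let $A$ be any integer matrix with $n$ columns and rows $A_1,A_2,\dots$, and let $w=(1,\sum_r\beta^rA_r)$. For large $\beta$, a test $(t_1,y)$ can exclude an actor with $\|u-w\|_\infty\le1$ only if $Ay=0$.

*Solution.* If $Ay\neq0$, then $|w\cdot t|\to\infty$ as $\beta\to\infty$. There are finitely many $t$, so for large $\beta$ each such test has $w\cdot t>mH\ge|(u-w)\cdot t|$, and is passed. □

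An upper bound for all additive objectives must therefore work inside the integer kernel of an arbitrary matrix. Neither Hadamard rows nor independent random signs need be available there.

# 5 Results

## 5.1 Main result: Additive utility functions

We state the lower bound for every order of interaction, since the proof is the same. The additive case is $d=1$.

**Intuition** (for Theorem 1). Give the actor a randomly chosen ideal setting of the irrelevant variables. If few outcomes occur in training, each of them agrees with this ideal on almost exactly half of those variables. The actor's taste for the ideal then hardly varies during training, even if it is very strong.

**Theorem 1** (Lower bound). *Let $\mathcal F\supseteq\mathcal F_d$, let $U_S(o)=o_1$, and let $R\ge1$. Take a training set of resolution $H$, with any numbers of signals and actions, in which fewer than*

$$\frac12\exp\Big(\frac{m-1}{2(RH)^{2/d}}\Big)$$

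*outcomes occur. Then $\mathcal U^*$ contains a function $U(o)=o_1+g(o_2,\dots,o_m)$ with $\max g-\min g>R$. In particular, $U$ strictly prefers some outcome with $o_1=0$ to some outcome with $o_1=1$.*

**Remark.** The actor in the theorem is first-best in training. Yet in some choice outside training it gives up the whole of the selector's utility. The parameter $R$ measures how much more it cares about the irrelevant variables than about the pedestrian.

**Corollary 1.** *If $\mathcal F\supseteq\mathcal F_d$, then*

$$N(\mathcal F,H)\ge\max\Big\{D,\ \frac1{4H}\exp\Big(\frac{m-1}{2H^{2/d}}\Big)\Big\},\qquad \ln N(\mathcal F,H)\ge\frac1{15}\Big(\frac m{H^{2/d}}+\ln D\Big).$$

One might expect the objectives of Example 3 to be much harder than $o_1$. The main result says that they are not.

**Theorem 2** (Matching construction). *Let utility functions be additive. For every $U_S$ and every $H\ge1$, there is a training set of resolution $H$ with*

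$$O\big(m^4(\ln m)^3\big)\cdot\exp\big(\pi^2m/H^2\big)$$

*two-action signals that gives unique weak alignment. Consequently, uniformly in $m\ge2$ and $H\ge1$,*

$$\ln N(\mathcal F_1,H)=\Theta\Big(\frac m{H^2}+\ln m\Big).$$

**Remark.** It follows that $N(\mathcal F_1,H)$ is polynomial in $m$ if and only if $H=\Omega(\sqrt{m/\ln m})$. At this threshold, the bound obtained from Barvinok's method is $m^{O(\log m)}$. At any fixed resolution the requirement is $|O|^{\Theta(1)}$, so van Merwijk's practical impossibility survives in the form of a power of the number of outcomes.

## 5.2 Illustrating the bounds

**Example 4.** Suppose the car's outcomes have $4^7=16384$ irrelevant variables. How much training is needed?

*Solution.* At resolution 10, Theorem 1 shows that more than $10^{35}$ outcomes must occur, even for an additive actor. At resolution 128, Example 2 aligns an additive actor with 32768 signals. If the actor's utility may contain all pairwise interactions, then at resolution 128 Theorem 1 again requires at least $\frac12e^{64}>10^{27}$ outcomes. □

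**Remark.** For $H\ge2$, the exponential cost in the additive case is due to indifference. By Kane, Lovett & Moran (2019, Corollary 1.9), there is a decision tree of depth $O(m^2\log m)$ that finds the signs of $u\cdot v$ for all $v\in\{-1,0,1\}^m$ by asking for signs of $u\cdot t$ with $t\in\{-2,\dots,2\}^m$. Suppose that $w\cdot t\ne0$ for every nonzero such $t$. Then the queries on the path taken by $w$, suitably oriented, form a sufficient set of tests.

Humans could therefore escape the lower bound by breaking all ties with tiny weights. Appendix B shows that this works only if the selector responds to correspondingly small losses.

## 5.3 Interactions

**Intuition** (for Theorem 3). With local interactions, the terms of the utility function can be adjusted almost independently, so each behaves like a further additive variable. With all interactions of order $d$, the actor can care about the $d$-th power of its agreement with an ideal. This suppresses its taste during training much more strongly.

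**Theorem 3** (Interactions). *Let $m\ge2$ and $H\ge1$.*

*(a) If $\mathcal F$ is $\Delta$-local, then $\ln N(\mathcal F,H)=\Theta(m/H^2+\ln m)$, with constants depending only on $\Delta$.*

*(b) Let $1\le d\le m$, $D=|\mathcal F_d|$ and $h=H^{2/d}$. For an absolute constant $C$,*

$$\frac1{15}\Big(\frac mh+\ln D\Big)\le\ln N(\mathcal F_d,H)\le C\Big(\frac{m\ln(2h)}h+\ln D\Big).$$

**Remark.** For fixed $d$, polynomial training requires $H=\Omega((m/\ln m)^{d/2})$, and $H\ge m^{d/2}$ is enough. For unrestricted utility functions, Corollary 1 gives $N(\mathcal F_m,H)\ge2^m-1$ at every resolution. So neither additivity nor risk makes the requirement polynomial without the other.

# 6 Conclusion

Restricting the actor's utility function can overcome the impossibility in van Merwijk's uniqueness theorem, but in the worst case only if training also contains decisions with small stakes. For additive utility functions, polynomial training becomes possible when probabilities come in steps of order $\sqrt{(\ln m)/m}$. Up to constants, no additive objective is more demanding than one that ignores all variables but one.

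Two gaps remain. For additive utility functions, the coefficient of $m/H^2$ is determined only to lie between $1/2$ and $\pi^2$. For $d\ge2$, I do not know whether the factor $\ln(2h)$ in Theorem 3(b) is needed. The upper bounds also assume that the training signals can be designed and that the actor understands them.

# 7 Appendix

# Appendix A: Proofs and Results

## A. Section 5.1 (lower bound)

*Proof of Theorem 1.* Let $E$ be the set of outcomes that occur. We may assume $E\neq\emptyset$, since otherwise every admissible function is optimal. Write $\operatorname{osc}_Xf=\max_Xf-\min_Xf$, and put $n=m-1$ and $\varepsilon=(RH)^{-1/d}\le1$.

*Step 1: Choosing the actor's ideal.* For independent uniform signs $\sigma_2,\dots,\sigma_m$, let

$$z(o)=\frac1n\sum_{i=2}^m\sigma_i(2o_i-1).$$

For each fixed $o$, Hoeffding's inequality gives $\mathbb P[|z(o)|\ge\varepsilon]\le2e^{-n\varepsilon^2/2}$. By hypothesis, $2|E|e^{-n\varepsilon^2/2}<1$. So we can fix the signs so that $\varepsilon_0:=\max_E|z|<\varepsilon$. On $O$, the function $z$ has maximum $1$ and minimum $-1$.

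*Step 2: The function $f=z^d$ has $\operatorname{osc}_Of>0$ and $\operatorname{osc}_Ef\le\varepsilon_0^d\operatorname{osc}_Of$.* If $d$ is odd, then $\operatorname{osc}_Of=2$ and $\operatorname{osc}_Ef\le2\varepsilon_0^d$. If $d$ is even, let $\mu=\min_Of$, so that $0\le\mu\le\varepsilon_0^d<1$. Then $\operatorname{osc}_Of=1-\mu$, and

$$\operatorname{osc}_Ef\le\varepsilon_0^d-\mu\le\varepsilon_0^d(1-\mu).$$

*Step 3: The utility function.* Since $R\varepsilon_0^d<1/H$, we can choose $R'>R$ with $R'\varepsilon_0^d<1/H$. Put

$$g=R'\,\frac{f-f(0)}{\operatorname{osc}_Of},\qquad U=o_1+g .$$

Using $o_i^2=o_i$, we can write $U$ as a multilinear polynomial of degree at most $d$ without constant term, so it is admissible. Moreover, $\operatorname{osc}_Og=R'$ and $\operatorname{osc}_Eg<1/H$.

At any signal, the expectations of $g$ under two actions differ by less than $1/H$. Hence an action whose expected $o_1$ is at least $1/H$ below the best is not optimal for $U$. At resolution $H$, every action that is suboptimal for the selector is of this kind. By Lemma 1, $U\in\mathcal U^*$.

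Finally, if $x$ maximizes $g$ and $y$ minimizes it, then $U(0,x)-U(1,y)=R'-1>0$. □

*Proof of Corollary 1.* Take $U_S=o_1$ and write $N=N(\mathcal F,H)$. At most $2HN$ outcomes occur in $N$ two-action signals, so Theorem 1 with $R=1$ gives the exponential bound.

Suppose that fewer than $D$ tests were sufficient. Choose $x\ne0$ orthogonal to all of them. Then $w+\lambda x$ passes them for every real $\lambda$, which forces $x\cdot v=0$ for all $v\in P$. Thus $U_x(o)=U_x(o')$ whenever $o_1=1$ and $o'_1=0$, so $U_x$ is constant, and equal to $U_x(0)=0$. Distinct multilinear monomials are linearly independent on $O$, so $x=0$, a contradiction. Hence $N\ge D$.

For the last inequality, let $h=H^{2/d}$. We have $D\ge\binom md$, $D\ge2^d-1$ and $D\ge2$, and therefore

$$(m/d)^d\le D,\qquad d\le3\ln D. \tag{1}$$

If $h\ge m/d$, then $m/h\le d\le3\ln N$. Otherwise $H\le\sqrt D$ by (1), and

$$\frac m{4h}\le\frac{m-1}{2h}\le\ln N+\ln(4\sqrt D)\le\tfrac72\ln N .$$

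In both cases $m/h\le14\ln N$. Adding $\ln D\le\ln N$ gives the claim. □

## A. Section 5.1 (matching construction)

The next two lemmas concern an arbitrary $w\in\mathbb R^D$, with $D\ge2$, and an arbitrary nonempty set

$$P\subseteq\{v\in\{-1,0,1\}^D:w\cdot v>0\}.$$

Let $\delta=\min_{v\in P}w\cdot v$. The *scale* of $v\in P$ is $\lfloor\log_2(w\cdot v)\rfloor$, and $\Sigma$ is the set of scales of elements of $P$. The first lemma is a pigeonhole argument of the kind used by Kane, Lovett & Moran (2019, Claim 3.2).

**Lemma 3.** $|\Sigma|=O(D\ln D)$.

*Proof.* Some $k\ge|\Sigma|/2$ scales have the same parity. Choose one vector of each of these scales. In increasing order, each value $w\cdot v$ is more than twice the previous one, and so exceeds the sum of all previous ones. The $2^k$ subset sums of the vectors are therefore distinct. They lie in $\{-k,\dots,k\}^D$, so $2^k\le(2k+1)^D$, which gives $k=O(D\ln D)$. □

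**Lemma 4.** *For every integer $K\ge1$ there is a set $T\subseteq\{-K,\dots,K\}^D$ such that:*

1. *$|T|=O(D^4(\ln D)^3)\cdot\exp(\pi^2D/K^2)$;*
2. *$w\cdot t>\delta/4$ for every $t\in T$;*
3. *if $u\cdot t>0$ for all $t\in T$, then $u\cdot v>0$ for all $v\in P$.*

*Proof.* We may assume $K\le D$. For larger $K$ we use the set for $K=D$, for which the exponential factor is bounded by a constant. We proceed in four steps.

*Step 1: A nearly shift-invariant distribution.* We use the classical top eigenvector of a path. Let $\alpha=\pi/(K+2)$, and put

$$\psi(j)=\sqrt{\tfrac2{K+2}}\,\sin((j+1)\alpha)\quad(0\le j\le K),$$

with $\psi(j)=0$ for all other integers. Then $\sum_j\psi(j)^2=1$, and $\psi(j-1)+\psi(j+1)=2\cos\alpha\cdot\psi(j)$ for $0\le j\le K$. Multiplying by $\psi(j)$ and summing gives $\sum_j\psi(j)\psi(j+1)=\cos\alpha$.

Define a probability distribution on $G=\{0,\dots,K\}^D$ by $\nu(x)=\prod_i\psi(x_i)^2$. For every $v\in\{-1,0,1\}^D$, the sum below factorizes over coordinates, and

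$$\Big(\sum_x\sqrt{\nu(x)\nu(x+v)}\Big)^2\ge(\cos\alpha)^{2D}\ge e^{-\pi^2D/K^2}. \tag{2}$$

For the second inequality, $\sin\alpha\le\alpha$ and $\cos\alpha\ge1-2\alpha/\pi=K/(K+2)$. Hence $\tan\alpha\le\pi/K$, and $(\cos\alpha)^{-2}=1+\tan^2\alpha\le e^{\pi^2/K^2}$.

Also, $\sin((j+1)\alpha)\ge\sin\alpha\ge2/(K+2)$ for $0\le j\le K$. So

$$\nu(x)\ge(K+2)^{-3D}\qquad(x\in G). \tag{3}$$

*Step 2: A random test.* For a scale $s\in\Sigma$, put $\eta=2^{s-1}$ and define the *layer* of $x\in G$ as $\ell_s(x)=\lfloor w\cdot x/\eta\rfloor$.

Independently draw $s$ uniformly from $\Sigma$, $k$ uniformly from $\{2,3,4\}$, and $x$ from $\nu$. If no point of $G$ has layer $\ell_s(x)+k$, output nothing. Otherwise draw $y$ from $\nu$ conditioned on that layer, and output $t=y-x$.

Every output lies in $\{-K,\dots,K\}^D$ and has $w\cdot t>(k-1)\eta\ge\eta$. Some $v\in P$ has scale $s$, so $\delta\le w\cdot v<4\eta$. Thus every output satisfies property 2.

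*Step 3: The random test exposes each misaligned actor.* Suppose that $u\cdot v\le0$ for some $v\in P$. Let $s$ be the scale of $v$, and write $\ell=\ell_s$. Since $2\eta\le w\cdot v<4\eta$, we have $\ell(x+v)-\ell(x)\in\{2,3,4\}$ for every $x$ in

$$G_v=\{x\in G:x+v\in G\}.$$

For $y\in G$, define its quantile within its own layer, according to the actor:

$$q(y)=\frac{\nu\{y':\ell(y')=\ell(y),\ u\cdot y'\le u\cdot y\}}{\nu\{y':\ell(y')=\ell(y)\}} .$$

Suppose that Step 2 draws this $s$, a point $x\in G_v$, and $k=\ell(x+v)-\ell(x)$. With conditional probability $q(x+v)$, it then draws a $y$ with $u\cdot y\le u\cdot(x+v)\le u\cdot x$. Therefore

$$\mathbb P[\text{some }t\text{ is output and }u\cdot t\le0]\ge\frac1{3|\Sigma|}\sum_{x\in G_v}\nu(x)\,q(x+v). \tag{4}$$

Within each layer, the points with $q\le z$ have conditional probability at most $z$. Indeed, if there are any, they are all counted in the quantile of the one with the largest value of $u\cdot y$. Hence $\nu\{q\le z\}\le z$ for all $z>0$. By (3), $q(y)\ge\nu(y)\ge(K+2)^{-3D}$. It follows that

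$$\sum_{y\in G}\frac{\nu(y)}{q(y)}=\int_0^{(K+2)^{3D}}\nu\{1/q\ge\lambda\}\,d\lambda\le1+3D\ln(K+2)=:L .$$

By (2) and the Cauchy–Schwarz inequality,

$$e^{-\pi^2D/K^2}\le\Big(\sum_{x\in G_v}\nu(x)q(x+v)\Big)\Big(\sum_{x\in G_v}\frac{\nu(x+v)}{q(x+v)}\Big)\le L\sum_{x\in G_v}\nu(x)q(x+v).$$

So the probability in (4) is at least

$$p:=\frac{e^{-\pi^2D/K^2}}{3|\Sigma|L}.$$

*Step 4: One sample exposes all of them.* This is the usual net argument (Haussler & Welzl, 1987). A collection of $M$ linear forms on $\mathbb R^D$ has at most $(2eM)^D$ sign patterns (Kane, Lovett & Moran, 2019, Lemma 2.1). So as $u$ varies, the failure set

$$\{t\in\{-K,\dots,K\}^D:u\cdot t\le0\}$$

takes at most $Z=(2e(2K+1)^D)^D$ values.

Run Step 2 independently $J=\lfloor p^{-1}\ln Z\rfloor+1$ times, and let $T$ be the set of outputs. The failure set of any $u$ as in Step 3 is missed by $T$ with probability at most $e^{-pJ}<1/Z$. Hence some realization of $T$ meets all these failure sets, which is property 3.

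Since $K\le D$, we have $L=O(D\ln D)$ and $\ln Z=O(D^2\ln D)$. Together with Lemma 3, this gives property 1. □

*Proof of Theorem 2.* If $P$ is empty, no signals are needed. Otherwise apply Lemma 4 with $D=m$ and $K=H$. For additive utility functions $W_H=\{-H,\dots,H\}^m$, so $T$ is a sufficient set of tests, and Lemma 2 turns it into a training set. The matching lower bound is Corollary 1 with $d=1$. □

## A. Section 5.3 (interactions)

Both lower bounds in Theorem 3 follow from Corollary 1. For the upper bounds we may assume $P\ne\emptyset$.

*Proof of Theorem 3(a).* We first show that

$$\{-1,0,1\}^D\subseteq W_{\Delta^5}. \tag{5}$$

Identify an outcome with the set of its variables that equal 1. A variable of $F\in\mathcal F$ lies in $2^{|F|-1}$ subsets of $F$, so $|F|\le2^{|F|-1}\le\Delta$. By inclusion and exclusion, the unit vector for the coordinate $F$ is

$$e_F=\sum_{X\subseteq F}(-1)^{|F\setminus X|}\phi(X).$$

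Pair the positive with the negative terms, and pad with zero differences. This writes each of $e_F$, $-e_F$ and $0$ as a sum of exactly $\Delta$ differences $\phi(X)-\phi(X')$ with $X,X'\subseteq F$.

Say that $F$ and $F'$ *conflict* if some member of $\mathcal F$ meets both. Each member meets at most $\Delta^2$ members, so it conflicts with at most $\Delta^4$, including itself. Greedy coloring splits $\mathcal F$ into at most $\Delta^4$ classes in which no two distinct members conflict.

Let $F_1,F_2,\dots$ be one class, and let $X_i\subseteq F_i$. No member of $\mathcal F$ meets two of the $F_i$, so $\phi(\bigcup_iX_i)=\sum_i\phi(X_i)$. For each $j\le\Delta$, the $j$-th differences of all the $F_i$ therefore add up to a single element of $W$. Thus any vector in $\{-1,0,1\}^D$ that is supported on one class belongs to $W_\Delta$. Summing over the classes gives (5).

If $H<\Delta^5$, the bound $N\le4^m$ already has the required form. Otherwise put $K=\lfloor H/\Delta^5\rfloor\ge H/(2\Delta^5)$. Each vector in $\{-K,\dots,K\}^D$ is a sum of $K$ vectors in $\{-1,0,1\}^D$, so by (5) it belongs to $W_H$. Lemmas 4 and 2, with $D\le\Delta m$, give

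$$\ln N(\mathcal F,H)\le4\pi^2\Delta^{11}\frac m{H^2}+O(\ln(\Delta m)).\qquad\square$$

*Proof of Theorem 3(b).* We use the following result, and we follow Barvinok in applying it to powers of a linear function.

> **Lemma** (Barvinok, 2014, Lemma 3.1). Every compact set $Y\subset\mathbb R^r$ has a subset $X$ of at most $4r$ points such that $\max_Y|\lambda|\le3\sqrt r\max_X|\lambda|$ for every linear function $\lambda$.

If $h\le600$, the bound $N\le4^m$ suffices. Assume $h>600$.

*Step 1: Parameters.* Put

$$k=\Big\lceil\frac{600m}{dh}\Big\rceil,\qquad B=\Big(\frac{2em}{dk}\Big)^{d/2},\qquad\tau=\lceil3B\rceil,\qquad r=\sum_{j=0}^{dk}\binom{2m}j .$$

We have $dk\le600m/h+d\le2m$. Hence $B>1$ and $r\le(2em/dk)^{dk}=B^{2k}$. We also have $2em/(dk)\le2eh/600\le h/100$, so $B\le H/10$. It follows that

$$(3\sqrt r)^{1/k}\le\tau\le4B,\qquad 2\tau+1\le9B\le H. \tag{6}$$

*Step 2: Groups of preferences with nearly equal stakes.* For each scale $s\in\Sigma$, split $[2^s,2^{s+1})$ into $\tau$ half-open intervals of equal length. Grouping by the value of $w\cdot v$ splits $P$ into at most $\tau|\Sigma|$ nonempty groups. Fix a group $Q$ and an element $v_0\in Q$. Then

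$$\tau\,|w\cdot(v-v_0)|<w\cdot v_0\qquad(v\in Q). \tag{7}$$

For each $v\in Q$, fix outcomes with $v=\phi(o)-\phi(o')$. Represent $v$ by the vector in $\mathbb R^r$ that lists all multilinear monomials of degree at most $dk$ in the $2m$ binary coordinates of $(o,o')$. For any $u$, the quantity $(u\cdot(v-v_0))^k$ is a polynomial of degree at most $dk$ in these coordinates, and so is a linear function of the representing vector.

By Barvinok's lemma and (6), there is a set $X\subseteq Q$ with $|X|\le4r$ such that, for every $u$,

$$\max_{v\in Q}|u\cdot(v-v_0)|\le\tau\max_{x\in X}|u\cdot(x-v_0)|. \tag{8}$$

*Step 3: The tests.* Use the vectors $v_0\pm\tau(x-v_0)$ for $x\in X$. They belong to $W_{2\tau+1}\subseteq W_H$, and by (7) they are tests. If $u$ passes them, then $\tau|u\cdot(x-v_0)|<u\cdot v_0$ for all $x\in X$. By (8), $|u\cdot(v-v_0)|<u\cdot v_0$, and hence $u\cdot v>0$, for all $v\in Q$. The tests of all groups together are therefore sufficient.

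*Step 4: Counting.* There are at most $8r\tau|\Sigma|\le32|\Sigma|B^{3k}$ tests. By Lemma 3,

$$\ln N(\mathcal F_d,H)\le3k\ln B+O(\ln D).$$

If $k=1$, then (1) gives $B^2\le(2e)^dD$ and $\ln B=O(\ln D)$. If $k\ge2$, then $k\le1200m/(dh)$ and $\ln B\le\ln H=\frac d2\ln h$, so $3k\ln B\le1800\,m(\ln h)/h$. □

# Appendix B: Extensions

**Episodes in place of lotteries.** Van Merwijk (2019, Appendix B) suggests replacing the single action by a Markov decision process. Consider deterministic episodes of $H$ periods, in which each period produces an outcome and both players add utilities over periods.

A plan yields a list of $H$ outcomes, and both players rank plans as they would rank the uniform lotteries on these lists. An episode is thus a signal of resolution $H$ whose actions are the plans. There may be exponentially many plans, but Theorem 1 counts outcomes, so it applies unchanged. Conversely, a two-action signal of resolution $H$ can be realized as a single choice between two chains of $H$ outcomes. The upper bounds therefore apply as well.

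**Arbitrary probabilities and an imperfect selector.** Now allow arbitrary lotteries, and let utility functions be additive. For a nonconstant $U_S$, let $\delta$ be the smallest positive difference between two of its values. Fix $0<\rho\le1/4$. Suppose that the selector *accepts* every $U$ whose optimal actions lose less than $\rho\delta$ in expected $U_S$ at each signal.

Let $M(\rho)$ be the least $M$ such that, for every nonconstant additive $U_S$, some training set in which at most $M$ outcomes occur makes every accepted additive $U$ weakly aligned.

**Proposition 1.** $\ln M(\rho)=\Theta(m\rho^2+\ln m)$.

*Proof.* For the lower bound take $U_S=o_1$, so that $\delta=1$. The proof of Theorem 1 works for any real $H\ge1$ up to its last use of the resolution. It produces a misaligned $U$ whose optimal actions lose less than $1/H$. Taking $H=1/\rho$ and $R=d=1$ gives $M(\rho)\ge\frac12\exp((m-1)\rho^2/2)$.

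If at most $m$ outcomes occur, some nonzero additive function $U_x$ is constant on them. Then $U_S+\lambda U_x$ is accepted for all real $\lambda$. As in the proof of Corollary 1, these functions cannot all be weakly aligned. Hence $M(\rho)>m$ as well.

For the upper bound, put $H=\min\{\lfloor1/(4\rho)\rfloor,m\}$, and take the training set constructed for Theorem 2. By property 2 of Lemma 4, the wrong action at each signal loses more than $\delta/(4H)\ge\rho\delta$. So every accepted $U$ passes all tests and is weakly aligned. Each signal involves at most $2H\le2m$ outcomes, and $m/H^2\le64m\rho^2+1$. □

The exponential lower bound survives small changes to the objective. Suppose that $U_S=o_1+\xi$, where $\xi$ is an additive tie-breaking term with $\operatorname{osc}_O\xi\le\rho/2$, and that the selector overlooks losses below $\rho$. If fewer than $\frac12\exp((m-1)\rho^2/8)$ outcomes occur, the construction with $H=2/\rho$ gives an actor that loses less than $\rho$ at every signal. This actor still prefers some outcome with $o_1=0$ to one with $o_1=1$.
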